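# A Sharp Condition Number Threshold for Generalization of Exponential Family Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential Family Langevin Dynamics (EFLD), which contains stochastic gradient Langevin dynamics (SGLD) and noisy Sign-SGD, has generalization error $O(\sqrt T/n)$ after $T$ steps on $n$ samples (Banerjee et al., 2022). For SGLD on smooth strongly convex losses, the factor $\sqrt T$ can be removed. We ask whether other exponential families allow the same improvement. At small step sizes, the answer is governed by
$$\kappa_*=\Big(\frac{\sqrt{c_2}+\sqrt{c_1}}{\sqrt{c_2}-\sqrt{c_1}}\Big)^2,$$
where $c_1$ and $c_2$ are the infimum and supremum of the variance over the family. We make three contributions. First, for condition numbers below $\kappa_*$, we prove an $O(1/n)$ bound, uniform in time and dimension, under a regularity condition on the family. Second, as our main result, we show that for every condition number above $\kappa_*$ the worst-case error is $\Theta(\min\{1,\sqrt T/n\})$, already in polynomial dimension. Only the Gaussian family has $\kappa_*=\infty$, and noisy Sign-SGD has $\kappa_*=1$. Third, we show that every non-Gaussian family can overfit even from an initialization whose gradient is at the noise floor, once the condition number exceeds a power of the inverse step size given by the cumulants of the noise.

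## 1 Introduction

Algorithmic stability gives generalization bounds for noisy gradient methods that need no convexity and do not depend on the dimension. For SGLD with constant parameters, these bounds have order $\sqrt T/n$ (Mou et al., 2018; Li et al., 2020). Banerjee et al. (2022) extended them to EFLD, where each coordinate of the update is drawn from an exponential family whose natural parameter is the scaled gradient. Their bound sees the family only through an upper bound $c_2$ on its variance. It therefore gives SGLD and noisy Sign-SGD the same guarantee.

The bound is vacuous after about $n^2$ steps, and smooth strongly convex losses are the first place to look for an improvement. There, the contraction argument of Hardt et al. (2016) gives $O(1/n)$ for SGD and SGLD at every horizon. Non-Gaussian EFLD does not add independent noise to a gradient step, so that argument does not apply. We know of no earlier result that either removes the growth in $T$ for these algorithms or shows it to be necessary. Related work is discussed in Appendix A.

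In Section 2, we fix the setting and recall the $\sqrt T/n$ bound. In Section 3, we locate the condition number at which it stops being improvable. Below the threshold, coupled runs contract (Theorem 1). Above it, the last iterate can retain evidence about the sample from the whole run, and the bound is attained (Theorem 2). For example, noisy Sign-SGD with an arbitrarily small fixed step size has constant generalization error after $n^2$ steps on a loss with condition number $1.01$. On the same loss, SGLD has error $O(1/n)$ at all times. We then show that, for larger condition numbers, this failure does not need a distant initialization (Theorem 3).

## 2 Expected Stability and the $\sqrt T/n$ Bound

### 2.1 Algorithm and Loss Class

Let $\nu$ be a probability measure on $\mathbb R$, not a point mass, whose log-partition function $\psi(\theta)=\log\int e^{\theta\xi}\nu(d\xi)$ is finite everywhere. The law $p_\theta(d\xi)=e^{\theta\xi-\psi(\theta)}\nu(d\xi)$ has mean $m(\theta)=\psi'(\theta)$ and variance $s(\theta)=\psi''(\theta)$. Put
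$$c_1=\inf_\theta s(\theta),\qquad c_2=\sup_\theta s(\theta).$$
We assume $c_2<\infty$, as Banerjee et al. do, and $m(0)=0$, so that a zero gradient gives a zero mean step. The family is Gaussian exactly when $c_1=c_2$. For a vector $\theta$, the symbol $p_\theta$ denotes the product law and $m$ acts coordinatewise.

Given $S=(z_1,\dots,z_n)\sim D^n$, a step size $\rho$, a scaling $\alpha$ and a fixed $w_0\in\mathbb R^d$, EFLD iterates
$$w_{t+1}=w_t-\rho\xi_t,\qquad \xi_t\sim p_{\theta_t},\qquad \theta_t=\frac1{\alpha b}\sum_{i\in B_t}\nabla\ell(w_t,z_i).\tag{1}$$
The $B_t$ are independent uniform subsets of $[n]$ of size $b$. We write $\eta=\rho/\alpha$. For $\nu=\mathcal N(0,1)$, (1) is SGLD with learning rate $\eta$.

For a function $f(w,z)$, define
$$\operatorname{gen}(f)=\mathbb E\Big[\mathbb E_{z\sim D}f(w_T,z)-\frac1n\sum_{i=1}^nf(w_T,z_i)\Big].$$
The generalization error is $\operatorname{gen}(\ell)$. Let $\mathcal L(\lambda,K,\Delta)$ be the class of $C^2$ losses, in any dimension, such that for all $w,z,z'$,
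$$\lambda I\preceq\nabla^2\ell(w,z)\preceq KI,\qquad |\ell(w,z)-\ell(w,z')|\le1,\qquad \|\nabla\ell(w,z)-\nabla\ell(w,z')\|\le\Delta.$$
The condition number is $\kappa=K/\lambda$, and $\Delta$ bounds the gradient discrepancy.

### 2.2 The Bound without Convexity

The following is a variant of Theorem 2 of Banerjee et al. (2022). We need it for a separate evaluation function, so we include a short proof in Appendix B.

**Proposition 1.** *Run (1) on losses, possibly depending on $t$, with gradient discrepancy at most $\Delta$, where $c_2\Delta^2\le\alpha^2$. Let $z'\sim D$ be independent of the run. For every $f$,*
$$|\operatorname{gen}(f)|\le\big(\|f(w_T,z_n)\|_{L^2}+\|f(w_T,z')\|_{L^2}\big)\frac{\Delta\sqrt{8c_2T}}{\alpha n}.$$

**Remark 2.1.** Terms that do not depend on $z$ cancel in $\operatorname{gen}$. Taking $f(w,z)=\ell(w,z)-\ell(w,z_0)$ for a fixed $z_0$ gives, on $\mathcal L(\lambda,K,\Delta)$,
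$$|\operatorname{gen}(\ell)|\le\min\Big\{1,\frac{6\Delta\sqrt{c_2T}}{\alpha n}\Big\}.\tag{2}$$

## 3 EFLD on Strongly Convex Losses

### 3.1 The Critical Condition Number

Define
$$\kappa_*=\Big(\frac{\sqrt{c_2}+\sqrt{c_1}}{\sqrt{c_2}-\sqrt{c_1}}\Big)^2\in[1,\infty],\qquad\text{equivalently}\qquad\frac{\kappa_*-1}{\kappa_*+1}=\frac{2\sqrt{c_1c_2}}{c_1+c_2}.\tag{3}$$
Call the family *$\Lambda$-regular* if $W_2(p_\theta,p_{\theta'})\le\Lambda|\theta-\theta'|$ for all real $\theta,\theta'$, where $W_2$ is the Wasserstein distance.

**Example 3.1 (Gaussian).** SGLD has $c_1=c_2=\Lambda=1$ and $\kappa_*=\infty$.

**Example 3.2 (Bounded updates).** If $\nu$ has bounded support, then $m$ is bounded, so $c_1=0$ and $\kappa_*=1$. This covers noisy Sign-SGD, where $\psi=\log\cosh$, and quantized updates with finitely many levels.

**Example 3.3 (Strongly log-concave noise).** If $\nu$ is $a$-strongly log-concave, so is every $p_\theta$. The Brascamp–Lieb and Talagrand inequalities then give $c_2\le1/a$ and regularity with $\Lambda=1/a$. One instance is a random sign plus $\mathcal N(0,\sigma^2)$ with $\sigma>1$. It has $c_1=\sigma^2$, $c_2=\sigma^2+1$ and $\kappa_*=(\sigma+\sqrt{1+\sigma^2})^4$.

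### 3.2 Generalization on Either Side of the Threshold

**Theorem 1.** *Suppose the family is $\Lambda$-regular and $\kappa<\kappa_*$, so that*
$$\gamma:=c_1\Big[(K+\lambda)\frac{\sqrt{c_1c_2}}{c_1+c_2}-\frac{K-\lambda}2\Big]>0.$$
*If $\eta\le\gamma/(\Lambda K)^2$, then for every $\ell\in\mathcal L(\lambda,K,\Delta)$ and all $D,w_0,n,b,T$,*
$$|\operatorname{gen}(\ell)|\le\frac{\Lambda\Delta^2}{\gamma n}.$$

**Remark 3.1.** For SGLD this is the familiar bound $\Delta^2/(\lambda n)$. In that case the proof works for every $\eta\le1/K$, because the coupled noise cancels exactly.

**Theorem 2.** *Suppose $\kappa>\kappa_*$. There is $h_0=h_0(\nu,\kappa)>0$ such that, whenever $0<\eta K\le h_0$ and $\Delta>0$, the following holds. For all $n\ge2$ and $T\ge1$, there are a loss $\ell\in\mathcal L(\lambda,K,\Delta)$ in dimension $d\le C(nT)^C$, a distribution $D$ and an initialization $w_0$ such that, for every batch size $b\in[n]$,*
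$$\operatorname{gen}(\ell)\ge c\min\Big\{1,\frac{\sqrt T}n\Big\}.$$
*The constants $c,C>0$ depend only on $\nu,\lambda,K,\Delta,\rho,\alpha$.*

**Remark 3.2.** Theorem 2 needs no regularity and allows any $\alpha$. In particular, it applies under the noise condition $\alpha^2\ge8c_2\Delta^2$ of Banerjee et al. Together with (2), it gives the worst-case rate $\Theta(\min\{1,\sqrt T/n\})$. Thus the Gaussian is the only family for which strong convexity improves this rate at every condition number.

**Remark 3.3.** The lower bound is on the generalization error of the last iterate, measured in the training loss. It therefore constrains every proof technique, including those that do not use stability. Tightness is claimed in $n$ and $T$; we have not optimized the dependence on the other parameters.

### 3.3 Proof Sketches of Main Results: Theorems 1 and 2

The mean of one EFLD step has Jacobian $I-\eta\Sigma H$, where $H$ is the Hessian and $\Sigma=\operatorname{diag}(s(\theta_j))$. Below $\kappa_*$, the form $\langle v,\Sigma Hv\rangle$ is always positive, which gives Theorem 1 (Appendix B). Above $\kappa_*$, it can be negative. An expanding direction alone does not give Theorem 2, because it amplifies noise along with signal. We need to add up $\Omega(T)$ signals of size $1/n$ with equal weights. Appendix C does this in three steps.

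**Amplifying a Stored Value.** On a large block of coordinates, we move the natural parameters periodically between a low-variance value and a high-variance value. A rank-one correction to the Hessian makes a linear statistic $\langle u_t,w_t\rangle$ an approximate martingale while $\|u_t\|$ decreases geometrically. The stored value is preserved, and the displacement that represents it grows. Such a correction fits within the allowed curvature when $\kappa>\kappa_*$.

**Accumulating the Sample.** After amplification, a weak coupling copies the value into an unused block. That block is still near the origin, so a bounded data-dependent term can add a signal of size $1/n$ to it. Repeating this gives signal $T/n$ against noise $\sqrt T$.

**Removing the Time Dependence.** Additional coordinates follow a predictable path and serve as a clock. One fixed loss reads the clock and applies the appropriate step of the construction.

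### 3.4 Overfitting from a Converged Initialization

The clock in Theorem 2 descends from a distant starting point. When $c_1>0$, the distance is exponential in $T$, so one might suspect that the effect is transient. The next result removes the need for such a start.

On the loss $\frac K2\|w\|^2$, stationary EFLD with a small step has gradient coordinates of order $\sqrt{\rho\alpha K}$. We call this scale the noise floor. For a non-Gaussian family, let $k\ge3$ be the least integer with $\psi^{(k)}(0)\ne0$. It exists because $\psi$ is analytic.

**Theorem 3.** *For every non-Gaussian family there are $h_1,C_1>0$, depending only on $\nu$, with the following property. If*
$$0<\eta K\le h_1\qquad\text{and}\qquad\kappa\ge C_1(\eta K)^{-(k-2)},$$
*then the conclusion of Theorem 2 holds with an initialization satisfying, for every $z$,*
$$\frac1d\sum_{j=1}^d\exp\Big(\frac{|\partial_j\ell(w_0,z)|}{\sqrt{\rho\alpha K}}\Big)\le C_1.\tag{4}$$

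**Remark 3.4.** Condition (4) puts the root mean square gradient coordinate at the noise floor. It also bounds every coordinate by $O(\log d)$ times the floor. Noise with a nonzero third cumulant has $k=3$. Noisy Sign-SGD and the sign-plus-Gaussian family have $k=4$.

**Remark 3.5.** The proof (Appendix D) finds an observable whose stationary response to a small force exceeds the limit that the Poincaré inequality would impose on a Gibbs measure. The relative excess is at least of order $(\eta K)^{k-2}$. This is enough to keep a clock running near equilibrium inside a strongly convex loss.

## 4 Conclusions

The $\sqrt T/n$ bound treats exponential families alike, but the room for improving it depends on how much their variance varies. For regular families and small steps, strong convexity gives $O(1/n)$ below $\kappa_*$ and no improvement in rate above it. For bounded updates, it gives no improvement at any condition number above one.

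We do not treat $\kappa=\kappa_*$, or the range $\kappa<\kappa_*$ for irregular families such as the discrete Gaussian. We also do not claim that the exponent $k-2$ in Theorem 3 is optimal.

## Appendix A: Related Work

**Time-uniform bounds.** Theorem 1 follows the coupling strategy of Hardt et al. (2016). Farghly and Rebeschini (2021) obtain time-independent bounds for SGLD under dissipativity. Contraction also underlies privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022) and the bounds of Wang et al. (2021). In these works, any injected noise is additive.

**Lower bounds.** Annamalai (2024) builds a non-convex loss that stores a running likelihood ratio in the iterate of private SGD. We use the same broad idea of storing accumulated evidence. Here it must be done within a fixed condition number, with bounded loss differences and i.i.d. data. Shin and Park (2026) study rounded gradient methods on smooth convex losses. For stochastic rounding, they prove a dimension-dependent generalization lower bound at $T=1$ and argument stability bounds for general $T$. Instability caused by non-smoothness and by momentum is shown by Bassily et al. (2020) and Attia and Koren (2021), respectively. The former also uses fresh coordinates at successive steps.

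**Tools.** The constant (3) is classical as the threshold for positivity of the symmetrized product of two positive matrices (Strang, 1962; Gustafson, 1968). Vary et al. (2026) use related contraction conditions for SGD with a fixed preconditioner. Our contribution is that this constant is the threshold for the generalization error of EFLD itself. Our rank-one correction has the form of the symmetric rank-one update from quasi-Newton methods. Fitting a strongly convex function to a prescribed trajectory, and enlarging the trajectory to tolerate noise, appears for momentum methods in Goujaud et al. (2023) and Bou-Rabee (2026).

## Appendix B: Analysis and Proofs for the Upper Bounds

For vectors $\theta,e$, direct calculation gives
$$\int\frac{p_{\theta+e}^2}{p_\theta}=\exp\sum_j\big[\psi(\theta_j+2e_j)-2\psi(\theta_j+e_j)+\psi(\theta_j)\big]\le e^{c_2\|e\|^2}.\tag{5}$$
Let $S'$ be $S$ with $z_n$ replaced by an independent $z'$, and let $w'_t$ be the run on $S'$.

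### B.1 Proof of Proposition 1

Fix $S,S'$ and the current iterate, and put $q=b/n$. Generate a batch as follows. Draw $b-1$ indices from $[n-1]$ and one further index $i\in[n-1]$, without replacement. Complete the batch with $n$ with probability $q$, and with $i$ otherwise.

Given the drawn indices, the two update laws are $(1-q)P_0+qP_1$ and $(1-q)P_0+qP_1'$. The three natural parameters are pairwise within $\Delta/(\alpha b)$. If $b=n$, take $P_0=P_1'$. By convexity of $1/x$ and (5), the KL divergence between the two laws is at most
$$q^2\int\frac{(P_1-P_1')^2}{(1-q)P_0+qP_1'}\le4q^2\big(e^{c_2\Delta^2/(\alpha b)^2}-1\big)\le\frac{8c_2\Delta^2}{\alpha^2n^2}.$$
By joint convexity and the chain rule, the laws $p,p'$ of the last iterates satisfy
$$\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')\le\frac{8c_2T\Delta^2}{\alpha^2n^2}.$$
By symmetry, $\operatorname{gen}(f)=\mathbb E\int f(w,z_n)(p'-p)$. Factor $p'-p=(\sqrt{p'}+\sqrt p)(\sqrt{p'}-\sqrt p)$ and apply the Cauchy–Schwarz and Minkowski inequalities. ∎

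### B.2 Proof of Theorem 1

If $c_1I\preceq\Sigma\preceq c_2I$, then $(\Sigma-c_1I)(c_2I-\Sigma)\succeq0$. Hence
$$(c_1+c_2)\langle\Sigma v,v\rangle\ge\|\Sigma v\|^2+c_1c_2\|v\|^2\ge2\sqrt{c_1c_2}\,\|\Sigma v\|\|v\|.$$
If $\lambda I\preceq H\preceq KI$, then $\|H-\frac{K+\lambda}2I\|\le\frac{K-\lambda}2$. Together with $\|\Sigma v\|\ge c_1\|v\|$, this gives $\langle\Sigma v,Hv\rangle\ge\gamma\|v\|^2$.

Use the same batches in both runs. In each coordinate, draw all updates by applying quantile functions to a common uniform variable. This coupling attains $W_2$ for every pair of parameters. Let $v_t=w_t-w_t'$.

Suppose first that both runs use the sample $S$ in step $t$. Their natural parameters then differ by $Hv_t/\alpha$, where $H$ is an averaged Hessian. Their mean updates differ by $\Sigma Hv_t/\alpha$, where $\Sigma$ is diagonal with entries in $[c_1,c_2]$. The expected squared distance after the step is therefore at most
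$$(1-2\eta\gamma+\eta^2\Lambda^2K^2)\|v_t\|^2\le(1-\eta\gamma)\|v_t\|^2.$$
Changing the second run's sample to $S'$ matters with probability $b/n$, and it moves the natural parameter by at most $\Delta/(\alpha b)$. By the triangle inequality,
$$\mathbb E\|v_{t+1}\|\le(1-\eta\gamma/2)\mathbb E\|v_t\|+\eta\Lambda\Delta/n,$$
so $\mathbb E\|v_T\|\le2\Lambda\Delta/(\gamma n)$.

Finally, $F=\ell(\cdot,z_n)-\ell(\cdot,z')$ is $\Delta$-Lipschitz, and symmetry gives $2\operatorname{gen}(\ell)=\mathbb E[F(w_T')-F(w_T)]$. ∎

## Appendix C: Analysis and Proofs for the Lower Bound (Theorem 2)

We work with $\alpha=1$ and step size $h$, and rescale in Section C.4. Fix $\lambda_0\in(0,1/\kappa_*)$ and $\delta\in(0,1)$. Throughout, $h$ is below a threshold that depends only on $\nu,\lambda_0,\delta$. In particular, $h\le1/2$ and $hc_2\le1/2$.

Under $p_\theta$, the variable $\xi-m(\theta)$ is sub-Gaussian with variance proxy $c_2$, uniformly in $\theta$. Its cumulants are therefore bounded. Thus every derivative of $\psi$ of order at least two is bounded.

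### C.1 The Free Chain

The *free chain* is $y\mapsto y-h\xi$ with $\xi\sim p_y$, that is, EFLD on $y^2/2$. Let $P$ be its transition operator.

**Lemma 1.** *Started at $0$, the free chain satisfies $\sup_t\mathbb Ee^{2|y_t|/\sqrt h}\le C(\nu)$. It has an ergodic invariant law $\pi$ satisfying the same bound.*

*Proof.* Let $E(y)=\cosh(2y/\sqrt h)$. Sub-Gaussianity gives $PE(y)\le e^{2c_2h}E(y-hm(y))$. Also,
$$|y-hm(y)|=|y|-h|m(y)|\ge|y|/2.$$
Put $L=4(c_2+1)/s(0)$. For small $h$ and $|y|\ge L\sqrt h$, monotonicity gives $|m(y)|\ge s(0)L\sqrt h/2$. Since $(\log\cosh)'\ge1/2$ on $[1,\infty)$, such $y$ satisfy
$$PE(y)\le e^{2c_2h-s(0)Lh/2}E(y)\le(1-h)E(y).$$
For the remaining $y$, we have $PE\le e^{2c_2h}E$ and $E\le\cosh(2L)$. Hence $PE\le(1-h)E+C(\nu)h$ everywhere.

This drift inequality bounds the expectation of $E$ along the chain and under every invariant law. The chain is Feller, so an invariant law exists. Ergodic decomposition gives an ergodic one. ∎

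### C.2 A Time-Dependent Instance

We write "poly" for a quantity at most $C(nT)^C$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. For all $n\ge2$ and $T\ge1$, there are smooth functions $G_t(w)$ and $g_t(w,z)$, for $0\le t\le T$ and $z\in[n]$, in polynomial dimension, such that:*

- *(a) $-(1-\lambda_0)I\preceq\nabla^2G_t\preceq\delta I$, $\|\nabla G_t\|\le\mathrm{poly}$, and $G_0=0$.*
- *(b) $|g_t|,\|\nabla g_t\|,\|\nabla^2g_t\|\le\varepsilon$.*
- *(c) If $D$ is uniform on $[n]$, $w_0=0$, and step $t$ uses the loss $\frac12\|w\|^2+G_t+g_t$, then $\operatorname{gen}(g_T)\ge c\min\{1,\sqrt T/n\}$ for every $b$.*

*The constants depend only on $\nu,\lambda_0,\delta,h,\varepsilon$.*

In C.2.1 and C.2.2, implicit constants depend only on $\nu$ and $\lambda_0$. Afterwards they may also depend on $\delta,h,\varepsilon$.

#### C.2.1 Choosing the Weights

For a periodic sequence, let $\operatorname{av}$ denote its average over a period. There is a sequence $(\bar\theta_j)$, of some period $J$, such that $\bar s_j=s(\bar\theta_j)$ satisfies
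$$\frac{\operatorname{av}(\bar s)}{\sqrt{\operatorname{av}(\bar s^2)}}<\frac{1-\lambda_0}{1+\lambda_0}.$$
To see this, take two values $s_-,s_+$ of $s$ close to $c_1,c_2$. Using $s_-$ with frequency $s_+/(s_-+s_+)$ makes the ratio $2\sqrt{s_-s_+}/(s_-+s_+)$. Approximate that frequency by a rational, and use (3) and $\lambda_0<1/\kappa_*$.

Choose $a$ strictly between $\frac{1+\lambda_0}2\operatorname{av}(\bar s)$ and $\frac{1-\lambda_0}2\sqrt{\operatorname{av}(\bar s^2)}$. Set $q_j=\frac{1+\lambda_0}2\bar s_j-a$. Then $\operatorname{av}(q)<0$, and
$$\operatorname{av}\big[(1-\lambda_0)(\bar s-q)\bar s-(\bar s-q)^2\big]=\Big(\frac{1-\lambda_0}2\Big)^2\operatorname{av}(\bar s^2)-a^2=:4c_*>0.\tag{6}$$

Let $N$ be a multiple of $J$, to be chosen later. Define $u_i\in\mathbb R^N$ by
$$u_{0,j}=N^{-1/2},\qquad u_{i+1,j}=\frac{u_{i,j}}{1-hq_{i+j}}.$$
The product of $1-hq_j$ over a period is $1+Jh|\operatorname{av}(q)|+O(h^2)$, wherever the period starts. Consequently,
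$$\|u_i\|\le2e^{-chi},\qquad u_{i,j}/u_{i,j'}=1+O(h).$$
The norms $\|u_i\|$ do not depend on $N$. Fix $\tau=O(h^{-1}\log(1/h))$ with $\|u_\tau\|\le h^2$.

#### C.2.2 Blocks and Their Reference Dynamics

Let $t_l=l(\tau+1)$. For every $z\in[n]$ and every $l\ge0$ with $t_l<T$, allocate a block of $N$ coordinates. The blocks belonging to $z$ form *register $z$*. We describe one register and write $x$ for the state of the block under discussion. Block $l$ has *local time* $i\in\{0,\dots,\tau\}$ at time $t_l+1+i$.

The *reference dynamics* of block $l$ follows the free chain from $0$ until local time $0$. At local time $i<\tau$, it uses the natural parameter
$$\vartheta_{i,j}(x)=\bar\theta_{i+j}+x_j-\bar x_{i,j},\qquad\text{where }\ \bar x_{0,j}=0,\quad\bar x_{i+1,j}=\bar x_{i,j}-hm(\bar\theta_{i+j}).$$
Write $\mathbb E_0$ for expectation under this dynamics at the relevant time. Its coordinates are independent.

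The mean step sends $e=x_j-\bar x_{i,j}$ to $e-h[m(\bar\theta_{i+j}+e)-m(\bar\theta_{i+j})]$, which does not increase $|e|$. By Lemma 1,
$$\mathbb E_0(x_j-\bar x_{i,j})^2\le Ch+c_2h^2\tau=O(h\log(1/h)).\tag{7}$$
For fixed $h$, the same observation bounds $\mathbb E_0e^{|x_j|}$ uniformly in $l,i,j,N$.

For $i<\tau$, abbreviate $s_j=s(\vartheta_{i,j}(x))$ and define
$$\begin{aligned}
Y_i(x)&=\sum_ju_{i+1,j}\big[m(\vartheta_{i,j}(x))-q_{i+j}x_j\big]-\text{(its reference mean)},\\
a_i(x)&=\sum_ju_{i+1,j}^2(s_j-q_{i+j})s_j,\\
v_i(x)&=\sum_ju_{i+1,j}^2(s_j-q_{i+j})^2=\|\nabla Y_i(x)\|^2.
\end{aligned}$$
Let $\bar a_i,\bar v_i$ be the reference means of $a_i,v_i$, and put $\iota_i=c_*\|u_{i+1}\|^2$. We suppress the dependence of reference means on $l$. By (6), (7) and the near equality of the weights, for small $h$ we have
$$\bar v_i+3\iota_i\le(1-\lambda_0)\bar a_i.\tag{8}$$

The *stored value* at time $t=t_l+1+i$ is the following affine function of block $l$:
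$$M_t=\langle u_i,x\rangle-\mathbb E_0\langle u_i,x\rangle.$$
Set $M_0=0$. On block $l$ at time $t_l$, also define
$$X_l=\langle u_0,x\rangle-\mathbb E_0\langle u_0,x\rangle,\qquad\sigma_l=\frac1N\sum_js(x_j),\qquad\bar\sigma_l=\mathbb E_0\sigma_l.$$
Lemma 1 gives $\bar\sigma_l\ge s(0)/2$ for small $h$.

#### C.2.3 Defining the Losses

We use three kinds of smooth truncation.

- $\Gamma$ is even, equals $y^2/2$ on $[-1,1]$, is constant outside a bounded interval, and satisfies $-\delta/2\le\Gamma''\le1$.
- $\zeta$ is odd, equals $y$ on $[-1,1]$, has bounded derivatives, and satisfies $0\le\zeta(y)\le\min\{y,2\}$ for $y\ge0$.
- $\chi_i$ takes values in $[0,1]$, equals $1$ below $\bar v_i+\iota_i$, and vanishes above $\bar v_i+2\iota_i$.

For an accuracy $\omega\in(0,1)$ and a constant $L\ge2$, both chosen below, put
$$R=C'nT/\omega,\qquad R_i=L^{i+1}R.$$
Let $N$ be the least multiple of $J$ above $(C''TR^2/\omega)^2$. The constants $L,C',C''$ are taken sufficiently large in that order. In particular, $R_\tau\le\sqrt N$.

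The function $G_t$ is the sum over registers of the terms below. Terms not specified are zero.

**Amplification steps.** At $t=t_l+1+i<T$ with $i<\tau$, put on block $l$ the term
$$\sum_j(\bar\theta_{i+j}-\bar x_{i,j})x_j-\frac{R_i^2}{\bar a_i}\,\chi_i(v_i(x))\,\Gamma\Big(\frac{Y_i(x)}{R_i}\Big).$$
We have $\|\nabla Y_i\|\le C$, while $\|\nabla^2Y_i\|$, $\|\nabla v_i\|$ and $\|\nabla^2v_i\|$ are at most $C/\sqrt N$. The Hessian of the term is therefore
$$-\chi_i\Gamma''\,\nabla Y_i\nabla Y_i^\top/\bar a_i+O(R_i^2/\sqrt N).$$
By (8), the leading matrix has eigenvalues in $[-(1-\lambda_0)+\iota_i/\bar a_i,\ \delta/2]$. This gives the Hessian bound in (a). At every state, the block's natural parameter differs from $\vartheta_i(x)$ by at most $CR_i$ in norm, with $C$ independent of $L$.

**Transfer steps.** At $t=t_l$ with $l\ge1$, use the term
$$-\frac{\|u_\tau\|R^2}{h\bar\sigma_l}\,\zeta\Big(\frac{M_t}{\|u_\tau\|R}\Big)\zeta\Big(\frac{X_l}R\Big).$$
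Here $M_t$ is a function of block $l-1$, so $M_t/\|u_\tau\|$ and $X_l$ have orthonormal gradients. The Hessian norm is at most an absolute constant times $\|u_\tau\|/(h\bar\sigma_l)\le2h/s(0)$. This gives the Hessian bound in (a) for small $h$. The gradient has norm at most $CR$.

**Data terms.** At every $t=t_l<T$, including $t=0$, set
$$g_t(w,z)=-\beta\arctan X_l^{(z)},\qquad\beta=\beta_0\min\{1,n/\sqrt T\},$$
where the superscript selects the register. Choose the constant $\beta_0\le1$ small enough for (b) and for $4c_2\beta_0^2\le1$.

Registers use disjoint coordinates, so (a) holds for $G_t$. It remains to define $g_T$ and prove (c).

#### C.2.4 Tracking the Stored Value

Condition on $S$. Let $n_z$ be the number of samples equal to $z$, and let $f_l$ be the fraction of batch $B_{t_l}$ equal to $z$. On block $l$ at time $t_l$, let $Z_l$ be $\langle u_0,x-hm(x)\rangle$ minus its reference mean.

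Let $\mathcal N_t=-h\langle u,\xi_t-m(\theta_t)\rangle$, where the weight $u$ and the block are those that define $M_{t+1}$. Define
$$\widetilde M_t=\sum_{t'<t}\mathcal N_{t'}+\sum_{t_l<t}Z_l+h\beta\sum_{t_l<t}\frac{\bar\sigma_lf_l}{1+X_l^2}.$$
The first sum is a martingale with uniformly sub-Gaussian increments. Until time $t_l$, block $l$ consists of independent free chains, independent of the sample, the batches and the other blocks. Hence each of the last two sums has independent terms given $S$, with bounded fourth moments.

We have $\mathbb E[f_l\mid S]=n_z/n$ and $\mathbb E(1+X_l^2)^{-1}\ge(1+\mathbb EX_l^2)^{-1}\ge c$. Burkholder's inequality and $\beta\sqrt T\le n$ now give
$$\mathbb E[\widetilde M_T\mid S]=n_z\mu_T\ \text{ with }\ \mu_T\ge\frac{c\beta T}n,\qquad\mathbb E[\widetilde M_T^4\mid S]\le CT^2(1+n_z^4),\tag{9}$$
where $\mu_T$ is deterministic.

**Lemma 2.** *Given any $S$, with probability at least $1-\omega$, every register satisfies $|M_T-\widetilde M_T|\le\omega$.*

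*Proof.* Consider the event that the following hold in all registers and blocks:

1. At time $t_l$, both $|X_l|$ and $\sqrt N|\sigma_l-\bar\sigma_l|$ are at most $R$.
2. At local time $i<\tau$, each of $|Y_i|$, $\sqrt N|a_i-\bar a_i|$ and $\sqrt N|v_i-\bar v_i|$ is at most $R_i$.
3. $\max_{t\le T}|\widetilde M_t|\le\|u_\tau\|R/2$.

Under the reference dynamics, each statistic in items 1 and 2 is $N^{-1/2}$ times a sum of independent, centered, uniformly subexponential variables. By Bernstein's inequality, its absolute value exceeds $r\le\sqrt N$ with probability at most $2e^{-cr^2}$. This handles item 1, since the block follows the reference dynamics until $t_l$.

For item 2, compare the run with one in which this block uses its reference parameters until local time $i$ and all other coordinates keep their update rules. The parameter differences have deterministic bounds whose squares sum to at most
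$$C\Big(R^2+\sum_{i'<i}R_{i'}^2\Big)\le CR_i^2/L^2.$$
Applying (5) step by step, the likelihood ratio has second moment at most $e^{CR_i^2/L^2}$. By Cauchy–Schwarz, item 2 fails for this block and time with probability at most $3e^{CR_i^2/L^2-cR_i^2}$. These constants do not depend on $L$, so a large $L$ makes the probability at most $3e^{-cR^2/2}$.

By Markov's inequality, item 3 fails in a given register with probability at most $CT/R$. A union bound shows that the whole event fails with probability at most $CnT/R\le\omega$.

On this event, we show by induction that $|M_t-\widetilde M_t|\le CtR^2/\sqrt N\le\omega$.

In an amplification step, the truncations are inactive, so $\theta=\vartheta_i-(Y_i/\bar a_i)\nabla Y_i$. The recursion for $u_i$ and Taylor's formula give
$$\begin{aligned}
M_{t+1}-M_t&=-hY_i-h\langle u_{i+1},m(\theta)-m(\vartheta_i)\rangle+\mathcal N_t\\
&=-hY_i(1-a_i/\bar a_i)+\mathcal N_t+O(R^2/\sqrt N)\\
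&=\mathcal N_t+O(R^2/\sqrt N).
\end{aligned}$$
The centering constants in the first line agree because both sides have mean zero under the reference dynamics.

In a transfer step, item 3 and the induction hypothesis give $|M_t|\le\|u_\tau\|R$. The new block therefore has natural parameter
$$\theta=x-\Big(\frac{M_t}{h\bar\sigma_l}+\frac{\beta f_l}{1+X_l^2}\Big)u_0.$$
Taylor's formula gives
$$M_{t+1}=Z_l+\mathcal N_t+\frac{\sigma_l}{\bar\sigma_l}\Big(M_t+\frac{h\beta\bar\sigma_lf_l}{1+X_l^2}\Big)+O(R^2/\sqrt N).$$
By item 1, replacing $\sigma_l/\bar\sigma_l$ with $1$ costs $O(R^2/\sqrt N)$. This completes the induction. ∎

#### C.2.5 Reading the Value with a Bounded Loss

For $1\le H\le H':=\omega^{-1/4}$, define
$$F_H(w,z)=-H\zeta\Big(\frac{M_T^{(z)}(w)}{H\sqrt T}\Big).$$
Note that $|H\zeta(y/H)-y|\le y^2/H$. Lemma 2 and (9) therefore give
$$\Big\|F_H(w_T,z)+\frac{\widetilde M_T^{(z)}}{\sqrt T}\Big\|_{L^2(\cdot\mid S)}\le C\omega+4H\sqrt\omega+\frac{C(1+n_z^2)}H\le\frac{C(1+n_z^2)}H.\tag{10}$$
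The count $n_z$ has bounded moments of each fixed order, both for a fixed $z$ and for $z=z_n$.

For any $F$, we have $\operatorname{gen}(F)=\frac1n\sum_z\mathbb E[(1-n_z)F(w_T,z)]$. Also, $\mathbb E[n_z(n_z-1)]=1-1/n\ge1/2$. Thus (9) and (10) imply
$$\operatorname{gen}(F_{H'})\ge c\beta\sqrt T/n-C\omega^{1/4}.$$
By (10), $F_H-F_{H'}$ has $L^2$ norm at most $C/H$ on both a training point and a fresh point. The training losses have gradient discrepancy at most $2\beta$, so Proposition 1 gives
$$|\operatorname{gen}(F_H)-\operatorname{gen}(F_{H'})|\le\frac CH\cdot\frac{\beta\sqrt T}n.$$

Choose $H$ to be a large constant. Then choose $\omega=c'(\beta\sqrt T/n)^4$ with $c'$ small enough, in particular so that $H\le H'$. We obtain
$$\operatorname{gen}(F_H)\ge c\beta\sqrt T/n=c\beta_0\min\{1,\sqrt T/n\}.$$
Let $g_T$ be a small positive constant multiple of $F_H$, so that (b) holds. Since $1/\omega\le Cn^4$, the dimension is polynomial. This proves Proposition 2. ∎

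### C.3 Removing the Time Dependence

We say that *clocks of curvature $\mu$ exist* if the following holds for all $T\ge1$ and $A\ge CT^2$. There are smooth functions $U,\Theta$ in dimension at most $C(AT)^C$, a starting point $y_0$, and numbers $\bar\Theta_0,\dots,\bar\Theta_T$ at mutual distance at least $A$, such that:

- $\mu I\preceq\nabla^2U\preceq(1+\delta)I$ and $\|\nabla\Theta\|,\|\nabla^2\Theta\|\le C$;
- with probability at least $1-1/A$, EFLD on $U$ satisfies $|\Theta(y_t)-\bar\Theta_t|\le A/4$ for all $t\le T$.

**Lemma 3.** *Suppose clocks of curvature $\mu$ exist, and fix $0<\varepsilon\le\delta/2$. For all $n\ge2$ and $T\ge1$, there is a loss $\tilde\ell$ in polynomial dimension with*
$$(\min\{\lambda_0,\mu\}-2\varepsilon)I\preceq\nabla^2\tilde\ell\preceq(1+2\delta)I,$$
*loss differences at most $2\varepsilon$, and gradient discrepancy at most $4\varepsilon$. For $D$ uniform on $[n]$ and every $b$, EFLD started at $(0,y_0)$ has $\operatorname{gen}(\tilde\ell)\ge c\min\{1,\sqrt T/n\}$.*

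*Proof.* Take the functions of Proposition 2, subtracting constants so that $G_t(0)=0$. Let $L_G\ge1$ bound $\|\nabla G_t\|$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]$, and supported in $(-\frac12,\frac12)$. Define
$$\tilde\ell((w,y),z)=\tfrac12\|w\|^2+U(y)+\sum_{t=0}^T\chi\Big(\frac{\Theta(y)-\bar\Theta_t}A\Big)\Big[\chi\Big(\frac{\|w\|}{R_*}\Big)G_t(w)+g_t(w,z)\Big].$$
At most one summand is nonzero at any point.

The Hessian terms that differentiate a cutoff have total norm $O(L_G/R_*+L_GR_*/A)$. Polynomial choices of $R_*$ and then $A$ make this at most $\varepsilon$. Properties (a) and (b) now give the Hessian bounds. For large $A$, the part depending on $z$ has absolute value at most $\varepsilon$ and gradient norm at most $2\varepsilon$.

The map $w\mapsto w-hm(w)$ does not increase the norm. The run in Proposition 2 therefore satisfies
$$\|w_{t+1}\|\le\|w_t\|+hc_2(L_G+1)+h\|\xi_t-m(\theta_t)\|,$$
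so $\mathbb E\max_{t\le T}\|w_t\|\le\mathrm{poly}$.

Run an independent clock alongside it. While $\|w_t\|\le R_*/4$ and $|\Theta(y_t)-\bar\Theta_t|\le A/4$, the pair has exactly the transition law of EFLD on $\tilde\ell$. If these inequalities hold at time $T$, the part of $\tilde\ell$ depending on $z$ equals $g_T$.

Coupling the two processes shows that their generalization errors differ by at most $4\varepsilon(\mathrm{poly}/R_*+1/A)$. Polynomial choices of $R_*$ and $A$ make this less than half the lower bound in (c). ∎

**Lemma 4.** *Clocks of curvature $1$ exist.*

*Proof.* On $\mathbb R^N$, take $U=\frac12\|y\|^2$ and $\Theta=N^{-1/2}\sum_jy_j$. The map $y\mapsto y-hm(y)$ is an increasing $1$-Lipschitz bijection. Choose an orbit $a_0\ge\dots\ge a_T$ of this map with $a_T=1+2c_2^2h^2T/m(1)$, and start every coordinate at $a_0$.

Each coordinate satisfies $\mathbb E(y_{t,j}-a_t)^2\le c_2h^2T$. For $a>1$,
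$$m(y)\ge m(1)-c_2(1-y)_+\ge m(1)-\frac{c_2(y-a)^2}{a-1}.$$
Hence $\mathbb Em(y_{t,j})\ge m(1)/2$. The numbers $\bar\Theta_t=\mathbb E\Theta(y_t)$ thus decrease by at least $\sqrt Nhm(1)/2$ per step, which exceeds $A$ for some $N=O(A^2)$. Chebyshev's inequality and a union bound give failure probability at most $CT^2/A^2\le1/A$. ∎

### C.4 Proof of Theorem 2

Since $\kappa>\kappa_*$, we can choose $\lambda_0<1/\kappa_*$ and $\delta\in(0,1)$ with $\lambda_0/(1+2\delta)>1/\kappa$. Let $h_0$ be the resulting threshold on $h$. Put $K_0=K/(1+2\delta)$ and $h=\eta K_0\le h_0$. With $\tilde\ell$ from Lemmas 3 and 4, define
$$\ell(w,z)=\frac{\alpha^2}{K_0}\,\tilde\ell\Big(\frac{K_0w}\alpha,z\Big).\tag{11}$$
If $w_t$ follows (1) on $\ell$, then $K_0w_t/\alpha$ follows EFLD on $\tilde\ell$ with scaling $1$ and step size $h$.

The Hessian of $\ell$ lies between $K_0(\lambda_0-2\varepsilon)I$ and $KI$. Its loss differences are at most $2\varepsilon\alpha^2/K_0$, and its gradient discrepancy is at most $4\varepsilon\alpha$. For a small enough constant $\varepsilon$, it belongs to $\mathcal L(\lambda,K,\Delta)$. Finally, $\operatorname{gen}(\ell)=(\alpha^2/K_0)\operatorname{gen}(\tilde\ell)$. ∎

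## Appendix D: Analysis and Proofs for Converged Initialization (Theorem 3)

We replace Lemma 4 with a clock that runs near the stationary law $\pi$ of Lemma 1. For functions of one variable, norms and inner products are in $L^2(\pi)$. Define
$$Qf(y)=\mathbb E_{\xi\sim p_y}\big[f(y-h\xi)(\xi-m(y))\big].$$
Then
$$(Pf)'=Pf'+Qf,\qquad Q1=0,\qquad\|Qf\|\le\sqrt{c_2}\,\|f\|.$$

If all derivatives of $f$ of positive order are bounded, the same holds for $Pf$. Indeed, for $j\ge1$, the ratio $\partial_\theta^jp_\theta/p_\theta$ is a mean-zero polynomial in $\xi-m(\theta)$ with bounded coefficients.

### D.1 An Observable with Excess Response

**Lemma 5.** *There are $a,c>0$, depending only on $\nu$, such that the following holds for small $h$. Put $V(y)=y-am(y)$, $\varphi=V-PV$ and $r_0=-\langle\varphi',QV\rangle$. Then*
$$r_0>0,\qquad\|\varphi'\|^2\le(1-ch^{k-2})\,r_0.$$

*Proof.* Constants in this proof depend only on $\nu$. Let $g=s-Ps$, which has mean zero under $\pi$. Since $QV=-hs-aQm$,
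$$\varphi'=-ag-QV=hs+aQm-ag.$$
Consequently,
$$r_0-\|\varphi'\|^2=a\langle\varphi',g\rangle=ah\langle s,g\rangle+a^2\langle Qm+hs(0)^2,g\rangle-a^2\|g\|^2.\tag{12}$$

By the definition of $k$ and the boundedness of the derivatives of $s$,
$$|s(y)-s(0)|\le C|y|^{k-2},\qquad|s'(y)|\le C|y|^{k-3},\qquad|s''(y)|\le C|y|^{(k-4)_+}.$$
Let $y\sim\pi$, $\xi\sim p_y$ and $y_+=y-h\xi$. By Lemma 1, $\max\{|y|,|y_+|\}$ is $O(\sqrt h)$ in every fixed $L^p$, and $\xi$ has bounded moments. Taylor's formula gives
$$s(y_+)-s(y)=-h\xi s'(y)+O_{L^2}(h^{k/2}).\tag{13}$$

*The last two terms of (12).* Take the conditional expectation in (13) and use $|m(y)|\le c_2|y|$. This gives $\|g\|\le Ch^{k/2}$. Next, let $\tilde m(y)=m(y)-s(0)y$. Then
$$Qm(y)+hs(0)^2=-hs(0)\big(s(y)-s(0)\big)+\mathbb E\big[(\tilde m(y_+)-\tilde m(y))(\xi-m(y))\mid y\big].$$
Since $|\tilde m'(y)|\le C|y|^{k-2}$, this function also has norm at most $Ch^{k/2}$.

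*The first term of (12).* Stationarity gives $2\mathbb E[ym(y)]=h\mathbb E\xi^2\ge ch$, so $\mathbb Ey^2\ge ch$. Also, $\mathbb Ey^4\le Ch^2$. By the Paley–Zygmund and Markov inequalities, $c\sqrt h\le|y|\le C\sqrt h$ with probability at least $c$.

Near zero, $|s'(y)|\ge c|y|^{k-3}$. Hence $\mathbb E[\xi^2s'(y)^2]\ge\mathbb E[s(y)s'(y)^2]\ge ch^{k-3}$. By stationarity and (13), for small $h$,
$$\langle s,g\rangle=\tfrac12\mathbb E\big(s(y_+)-s(y)\big)^2\ge ch^{k-1}.$$

Thus (12) is at least $(ca-Ca^2)h^k$, which is a positive multiple of $h^k$ for a small constant $a$. Finally, $\|\varphi'\|,\|QV\|\le Ch$, so $r_0\le Ch^2$. ∎

### D.2 A Clock near Equilibrium

Write the conclusion of Lemma 5 as $\|\varphi'\|^2\le(1-6\mu)r_0$, where $\mu=c(\nu)h^{k-2}<1/6$.

**Lemma 6.** *Clocks of curvature $\mu$ exist. They can be chosen so that the average over $j$ of $\exp(|\partial_jU(y_0)|/\sqrt h)$ is at most $C(\nu)$.*

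*Proof.* Constants may now depend on $h$ and $\delta$, except those written $C(\nu)$. We first drive one coordinate with a prescribed force. We then construct a potential that supplies this force to many independent copies.

**Response to a ramp.** Start a scalar chain from $\pi$, and use the natural parameter $y_t-e_t\varphi'(y_t)$ in step $t$, where
$$e_0=0,\qquad e_t-e_{t-1}=\bar e\min\{t/t_*,1\},\qquad\bar e=c'/T^3.$$
The integer $t_*$ and then $c'>0$ are constants chosen below. We consider times $t\le t_*+T$. Put
$$\mathcal E=\|\varphi'\|_\infty^2\sum_{t\le t_*+T}e_t^2\le Cc'\bar e.$$
Take $c'$ small enough that $c_2\mathcal E\le1$. By (5), the likelihood ratio of this path with respect to the stationary free chain has second moment at most $\exp(c_2\mathcal E)$.

Multiply all forces by $u\in[0,1]$, and let $F(u)$ be the resulting mean of $\varphi(y_t)$. Differentiating the likelihood ratio gives
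$$F'(u)=\mathbb E_u[\varphi(y_t)\mathcal S_u],\qquad F''(u)=\mathbb E_u[\varphi(y_t)(\mathcal S_u^2-\mathcal I_u)],$$
where
$$\mathcal S_u=-\sum_{i<t}e_i\varphi'(y_i)(\xi_i-m(\theta_i)),\qquad\mathcal I_u=\sum_{i<t}e_i^2\varphi'(y_i)^2s(\theta_i).$$
Here $\mathcal S_u$ is sub-Gaussian with variance proxy $c_2\mathcal E$, and $\mathcal I_u\le c_2\mathcal E$. The likelihood ratio bound gives $\mathbb E_u\varphi(y_t)^2\le C$. Hence $|F''|\le C\mathcal E$.

Put $r_i=-\langle\varphi',QP^iV\rangle$. Since $\varphi=V-PV$ has mean zero under $\pi$, Taylor's formula at $u=0$ yields
$$\mathbb E\varphi(y_t)=\sum_{i<t}e_i(r_{t-i-1}-r_{t-i})+O(\mathcal E).$$
For $t\ge t_*$, subtracting consecutive values and telescoping gives
$$\mathbb E\varphi(y_{t+1})-\mathbb E\varphi(y_t)=\bar e\Big(r_0-\frac1{t_*}\sum_{j=1}^{t_*}r_{t-j+1}\Big)+O(\mathcal E).$$
The operator $P$ is a contraction on $L^2(\pi)$. So, uniformly in $t$, the average in parentheses has absolute value at most
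$$\sqrt{c_2}\,\|\varphi'\|\,\Big\|\frac1{t_*}\sum_{i<t_*}P^iV-\int V\,d\pi\Big\|.$$
By the mean ergodic theorem, this is at most $\mu r_0/2$ for a large constant $t_*$. Taking $c'$ small, we obtain
$$\big|\mathbb E\varphi(y_{t+1})-\mathbb E\varphi(y_t)-r_0\bar e\big|\le\mu r_0\bar e\qquad(t_*\le t<t_*+T).\tag{14}$$
The likelihood ratio bound also gives $|\mathbb E\varphi'(y_t)^2-\|\varphi'\|^2|\le C\sqrt{\mathcal E}\le\mu r_0/2$ for small $c'$.

**Constructing the potential.** Take $N$ independent copies of the driven chain, where $N$ is the least integer with $N\ge A^2$ and $\mu r_0\bar e\sqrt N\ge A$. Define
$$\Theta(y)=\frac1{\sqrt N}\sum_j\varphi(y_j),\qquad v(y)=\|\nabla\Theta(y)\|^2,\qquad\bar\Theta_t=\mathbb E\Theta(y_t).$$
For $t_*\le t\le t_*+T$, let $I_t$ be the closed interval of radius $A/4$ around $\bar\Theta_t$. By (14), the centers increase by at least $A$ per step. The gaps between consecutive intervals lie between $(1-\frac32\mu)r_0\bar e\sqrt N$ and $2r_0\bar e\sqrt N$.

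Across each gap, the value $\sqrt Ne_t$ increases by $\bar e\sqrt N$. There is therefore a smooth $\Phi:\mathbb R\to\mathbb R$ with
$$\Phi'=\sqrt Ne_t\ \text{ on }I_t,\qquad-\frac\delta{2r_0}\le\Phi''\le\frac1{(1-2\mu)r_0}.$$
Letting $\Phi'$ return to zero on both sides of the intervals, we can also arrange $|\Phi'|\le C\sqrt N\bar eT$ and $|\Phi|\le CN(\bar eT)^2$.

Let $\chi_*:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $(1-5\mu)r_0$ and equal to $0$ above $(1-4\mu)r_0$. Set
$$U(y)=\tfrac12\|y\|^2-\chi_*(v(y))\,\Phi(\Theta(y)).$$
We have $\|\nabla\Theta\|\le C$, $\|\nabla^2\Theta\|,\|\nabla v\|\le C/\sqrt N$, and $\|\nabla^2v\|\le C/N$. Therefore
$$\nabla^2U=I-\chi_*\Phi''\,\nabla\Theta\nabla\Theta^\top+O(\bar eT).$$
Apart from the error term, the eigenvalues lie between $1-\frac{1-4\mu}{1-2\mu}\ge2\mu$ and $1+\delta/2$. Since $\bar eT\le c'$, a small $c'$ gives $\mu I\preceq\nabla^2U\preceq(1+\delta)I$.

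**Running the clock.** If $\Theta(y)\in I_t$ and $v(y)\le(1-5\mu)r_0$, then
$$\partial_jU(y)=y_j-e_t\varphi'(y_j),$$
which is the prescribed natural parameter. By Chebyshev's inequality, the independent copies satisfy both conditions throughout $[t_*,t_*+T]$ with probability at least $1-CT/A^2$. Until a condition fails, they can be coupled to coincide with EFLD on $U$ started at $y_{t_*}$.

Lemma 1, the likelihood ratio bound and Cauchy–Schwarz give $\mathbb E\exp(|y_{t_*,j}|/\sqrt h)\le C(\nu)$. By Markov's inequality, some value of $y_{t_*}$ has both of the following properties:

- its conditional failure probability is at most $3CT/A^2\le1/A<1$;
- the average over $j$ of $\exp(|y_{t_*,j}|/\sqrt h)$ is at most $3C(\nu)$.

Use this value as the starting point and shift time by $t_*$. Since failure is not certain, both conditions hold at the start. For small $c'$, we have $e_{t_*}\|\varphi'\|_\infty\le\sqrt h$, which gives the stated bound on $\nabla U(y_0)$. Finally, $N=O(A^2T^6)$. ∎

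### D.3 Proof of Theorem 3

Take $\lambda_0=1/(2\kappa_*)$, $\delta=1/2$, $K_0=K/2$ and $h=\eta K/2$. Choose $h_1$ so that Proposition 2 and Lemma 5 apply and $\mu\le\lambda_0$. This choice depends only on $\nu$.

Apply Lemma 3 with the clock of Lemma 6 and with $\varepsilon\le\min\{\mu/4,\sqrt h\}$, and rescale by (11). The Hessian lies between $(K\mu/4)I$ and $KI$. Since $\mu=c(\nu)(\eta K/2)^{k-2}$, the assumption on $\kappa$ gives $K\mu/4\ge\lambda$ when $C_1$ is large. As in Section C.4, a smaller $\varepsilon$ gives the remaining conditions of $\mathcal L(\lambda,K,\Delta)$, and the lower bound follows.

At the initialization, $\nabla\ell/\alpha=(\nabla g_0(0,z),\nabla U(y_0))$. Every coordinate of the first component is at most $\varepsilon\le\sqrt h$ in absolute value, and Lemma 6 controls the second component. Since $\sqrt{\rho\alpha K}=\alpha\sqrt{2h}$, condition (4) follows. ∎
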